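\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the optimal equilibrium theorem for stopping under aggregated discount rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deng, Yu and Zhang consider a planner who exercises a perpetual put for a group and aggregates the members' discounted values through an attitude function $\phi$. They prove, under three conditions, that the equilibrium barriers form a half-line and that the lowest one gives an optimal equilibrium. This paper provides a short proof of their theorem. The state is a non-negative diffusion with Lipschitz coefficients, non-negative drift and a non-increasing characteristic root, the discount rates are not almost surely zero, and $u\mapsto\phi(e^u)$ is $C^1$, convex and strictly increasing. We compare two barriers directly on the logarithmic scale, where a single tangent-line inequality reduces the comparison to the case $\phi=\ln$. No derivative with respect to the barrier is taken, and the comparison of Riccati solutions across discount rates, with the asymptotic theory behind it, is no longer needed. Optimality is obtained among all Borel equilibria.

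\medskip
\noindent\textbf{Mathematics Subject Classification (2020)}: 60G40, 60J60, 91A15

\smallskip
\noindent\textbf{Keywords}: Heterogeneous discounting, time inconsistency, mild equilibrium, optimal equilibrium, single crossing
\end{abstract}

\section{Introduction}

People who share a project need not share a discount rate, and so they may disagree on when to stop it. A planner acting for them has to combine their valuations. \citet{EWZ} study the weighted average. Following the smooth ambiguity model of \citet{KMM}, \citet{DYZ} propose the nonlinear criterion
\begin{equation}\label{eq:criterion}
\int_{[0,\infty)}\phi\Big(\E\big[e^{-r\tau}g(X^x_\tau)\big]\Big)\,dF(r),
\end{equation}
in which $X$ is a diffusion, $g$ is the payoff, $F$ is the distribution of the discount rates and $\phi$ is the planner's attitude function. The same aggregation has since been applied to dividend control by \citet{CGLL}.

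Criterion \eqref{eq:criterion} is time inconsistent. In the spirit of \citet{Strotz}, one therefore looks for equilibria, that is, stopping regions from which no later self wishes to deviate. The notion used here, now called mild equilibrium, comes from \citet{HN}. For a single agent with decreasing impatience, \citet{HZ} show that a smaller equilibrium is always at least as good as a larger one; see also \citet{BWZ}. Their argument rests on the tower property of conditional expectations, which a nonlinear $\phi$ destroys. The main theorem of \citet[Theorem 4.8]{DYZ} recovers optimality of the smallest equilibrium for the put payoff. Under three conditions on $X$ and $\phi$, there is a level $a^*$ such that $[0,a]$ is an equilibrium exactly when $a\ge a^*$, and $[0,a^*]$ is optimal.\footnote{Numbers refer to the revised version of that paper. An earlier arXiv version, where the result is Theorem 4.4, assumes the two monotonicity properties described next instead of proving them.}

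The only proof that we know of is the original one. It differentiates the value with respect to the barrier and finds the sign of the derivative by the Harris--FKG inequality. This requires the logarithmic derivative of the Laplace transform of a hitting time to be monotone both in the state and in the discount rate. Monotonicity in the state is derived from a Riccati equation, an accessibility criterion and a growth condition. Monotonicity in the rate is derived by solving for the difference of two Riccati solutions and controlling it at infinity, by means of two integral conditions and the asymptotic results of \citet{CMV}.

The present paper simplifies the proof in three ways. First, and most importantly, we compare two barriers without differentiating. The terms that appear are then logarithms of Laplace transforms, which are monotone in the rate by definition, so the second monotonicity property is never needed. One tangent-line inequality shows that if the planner with $\phi=\ln$ prefers the lower barrier, then so does every admissible planner (Lemma \ref{lem:log}). This also explains the observation of \citet{DYZ} that $a^*$ does not depend on $\phi$. Second, monotonicity in the state reduces to the fact that $h'\ge h^2$ has no positive solution on a half-line $[a,\infty)$, with no accessibility criterion or growth condition (Lemma \ref{lem:mono}). Third, we bound the value of an arbitrary Borel region by that of a barrier (Lemma \ref{lem:barrier}). This replaces the classification of the closed equilibria lying below the strike, and it covers all other equilibria too. Beyond basic martingale theory, we quote only two textbook facts on diffusions.

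Several ingredients are borrowed. The threshold $a^*$, the first-order test at the barrier, and the ideas of factoring the Riccati equation and passing to a reciprocal are all in \citet{DYZ}. Comparing a Riccati solution with a monotone characteristic root is also a standard method for special functions; see \citet{Segura}. The supermartingale step in Lemma \ref{lem:barrier} is that of \citet[Lemma 4.1]{DYZ}, who follow \citet{HY}. Splitting a path at the larger stopping region, and using immediate entry to handle regions that are not closed, are devices of \citet{HZ}. The single-crossing step in Lemma \ref{lem:log} is the classical one behind Chebyshev's integral inequality and the cut criterion of \citet{KN}.

Section \ref{sec:model} sets up the problem. Section \ref{sec:main} proves one lemma for each of the three conditions and then the theorem. Section \ref{sec:examples}, which is not needed for the proof, examines the assumptions through examples.

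\section{Problem Formulation}\label{sec:model}

Let $\mu,\sigma:\R\to\R$ be Lipschitz, with $\sigma^2>0$ on $(0,\infty)$. We assume that for every $x\ge0$ the solution $X^x$ of
\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x,
\]
is non-negative. The payoff is $g(x)=(K-x)^+$ with $K>0$. The discount rates have a distribution $F$ on $[0,\infty)$ that is not concentrated at $0$, and no moment of $F$ is assumed finite. The attitude function $\phi:(0,\infty)\to\R$ is strictly increasing, and $\phi(0):=\phi(0+)\ge-\infty$. We set $e^{-r\tau}=0$ on $\{\tau=\infty\}$, also when $r=0$. This includes the setting of \citet[Section 4]{DYZ}, where $F$ has support $[0,\infty)$.

For a Borel set $R\subseteq[0,\infty)$, let $\tau(x,R):=\inf\{t>0:X^x_t\in R\}$ and
\[
J(x,R):=\int\phi\Big(\E\big[e^{-r\tau(x,R)}g(X^x_{\tau(x,R)})\big]\Big)\,dF(r),
\qquad V(x,R):=\phi(g(x))\vee J(x,R).
\]
The integrand is at most $\phi(K)$, so $J$ is well defined in $[-\infty,\infty)$.

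\begin{definition}
The set $R$ is an \emph{equilibrium} if $J(x,R)\le\phi(g(x))$ for $x\in R$ and $J(x,R)\ge\phi(g(x))$ for $x\in[0,\infty)\setminus R$. An equilibrium $R^*$ is \emph{optimal} if $V(x,R^*)\ge V(x,R)$ for all $x\ge0$ and all equilibria $R$.
\end{definition}

The first two inequalities spell out the fixed-point equation $\Theta(R)=R$ of \citet{DYZ}.

For $0\le a\le x$, write $\tau^x_a:=\inf\{t\ge0:X^x_t=a\}$ and $p_r(x,a):=\E[e^{-r\tau^x_a}]$. We use the notation $\tau^x_a$ for $a>x$ as well. The two facts that we quote are the following; see \citet[Section 5.5]{KS} and \citet[Part I, Chapter II]{BS}.

\begin{itemize}
\item[\textbf{(D1)}] If $\sigma(y)\ne0$, then almost surely $X^y$ takes values on both sides of $y$ in every time interval $(0,\varepsilon)$. (Near $y$, the process is a Brownian motion up to a change of scale and time.)
\item[\textbf{(D2)}] For each $r\ge0$, the equation $\frac12\sigma^2\varphi''+\mu\varphi'=r\varphi$ has a positive non-increasing solution $\varphi_r\in C^2(0,\infty)$ with $p_r(x,a)=\varphi_r(x)/\varphi_r(a)$ for $0<a\le x$. (In terms of the scale function $s$, one takes $\varphi_0=s(\infty)-s$ if $s(\infty)<\infty$, and $\varphi_0=1$ otherwise.)
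\end{itemize}

Since $X^0\ge0$, (D1) forces $\sigma(0)=0$. With $m_r:=-\varphi_r'/\varphi_r\ge0$, (D2) reads
\begin{equation}\label{eq:p}
p_r(x,a)=\exp\Big(-\int_a^x m_r(y)\,dy\Big),\qquad 0<a\le x.
\end{equation}
The function $(r,y)\mapsto m_r(y)$ is measurable, being a limit of difference quotients of $p$. Finally, the value of the barrier $a\ge0$ is
\[
\Lambda(x,a):=\begin{cases}\displaystyle\int\phi\big(g(a)\,p_r(x,a)\big)\,dF(r),& x\ge a,\\[6pt] \phi(g(x)),& x\le a.\end{cases}
\]
By path continuity and (D1), $J(\cdot,[0,a])=\Lambda(\cdot,a)$ whenever $a>0$.

\section{Existence of the Optimal Equilibrium}\label{sec:main}

We work under three conditions.

\medskip
\noindent\textbf{C-(i)}: $\mu\ge0$ on $[0,\infty)$.

\smallskip
\noindent\textbf{C-(ii)}: For each $r$ in the support of $F$, the characteristic root
\[
\lambda_r:=\frac{\mu+\sqrt{\mu^2+2r\sigma^2}}{\sigma^2}
\]
is non-increasing on $(0,\infty)$.

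\smallskip
\noindent\textbf{C-(iii)}: $\phi$ is $C^1$ on $(0,\infty)$ and $x\phi'(x)$ is non-decreasing.

\medskip
Conditions C-(i) and C-(iii) are those of \citet{DYZ}. Their C-(ii) implies ours: it asks for $\lambda_r'<0$, and it adds a growth condition and two integral conditions that we do not use.

\subsection{The role of each condition}

\noindent\textbf{Condition C-(i): every region is dominated by a barrier.}

\begin{lemma}\label{lem:barrier}
Assume C-(i). Let $R\subseteq[0,\infty)$ be Borel and let $b:=\sup(R\cap[0,K])$, with $\sup\emptyset:=0$. Then $J(x,R)\le\Lambda(x,b)$ for all $x\ge0$.
\end{lemma}

\begin{proof}
The case $x=0$ is trivial because $g\le g(0)$. Let $x>0$ and $\tau:=\tau(x,R)$. The process cannot cross $b$ before $\tau$. This is clear if $b=0$. If $b>0$, then $b\in\bar R$, so (D1) and the strong Markov property give $\tau\le\tau^x_b$ almost surely.

If $x\le b$, then $g(X_{t\wedge\tau})=K-X_{t\wedge\tau}$ is a bounded non-negative supermartingale by C-(i). Hence $\E[e^{-r\tau}g(X_\tau)]\le g(x)$.

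If $x>b$, then on $\{\tau<\infty\}$ we have $X_\tau\in\bar R\cap[b,\infty)\subseteq\{b\}\cup[K,\infty)$. The payoff therefore vanishes unless $X_\tau=b$, and $\E[e^{-r\tau}g(X_\tau)]\le g(b)\,p_r(x,b)$.

In both cases, apply $\phi$ and integrate in $r$.
\end{proof}

\noindent\textbf{Condition C-(ii): there is a single threshold.}

\begin{lemma}\label{lem:mono}
Assume C-(i) and C-(ii), and let $r$ be in the support of $F$. Then $m_r$ is non-increasing. If $r>0$, then $m_r(0+)=\infty$.
\end{lemma}

\begin{proof}
We drop the index $r$. With $\kappa:=\lambda-2\mu/\sigma^2\ge0$, the equation in (D2) becomes
\begin{equation}\label{eq:riccati}
m'=m^2-\frac{2(\mu m+r)}{\sigma^2}=(m-\lambda)(m+\kappa).
\end{equation}
For the first claim it thus suffices to show $m\le\lambda$. Suppose that $m(a)>\lambda(a)$ for some $a>0$, and put $h:=m-\lambda(a)$. On $[a,\infty)$ both factors in \eqref{eq:riccati} are at least $h$, so $h'\ge h^2$ as long as $h>0$. Hence $h$ stays positive, and $0<1/h(x)\le 1/h(a)-(x-a)$ for all $x\ge a$, which is impossible.

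Next, $\sigma(0)=0$ gives $\sigma^2(x)\le Cx^2$ for a constant $C$, so that $m'(x)\le m^2(x)-2r/(Cx^2)$. If $r>0$ and $m$ were bounded near $0$, integrating over $[\varepsilon,1]$ would give $m(1)-m(\varepsilon)\to-\infty$ as $\varepsilon\downarrow0$, a contradiction.
\end{proof}

It follows that $M(y):=\int m_r(y)\,dF(r)\in[0,\infty]$ is non-increasing, and $M(0+)=\infty$ by monotone convergence. Define
\[
a^*:=\sup\{y\in(0,K):(K-y)M(y)>1\}\in(0,K].
\]
Since $(K-y)M(y)$ is non-increasing on $(0,K)$,
\begin{equation}\label{eq:astar}
(K-y)M(y)>1\ \text{ on }(0,a^*),\qquad (K-y)M(y)\le1\ \text{ on }(a^*,K).
\end{equation}

\medskip
\noindent\textbf{Condition C-(iii): it suffices to consult the logarithmic planner.}

\smallskip
Put $\psi(u):=\phi(e^u)$. As $\psi'(u)=e^u\phi'(e^u)$, condition C-(iii) says that $\psi$ is convex. Being also strictly increasing on $\R$, it has $\psi'>0$, and so $\phi'>0$. In the next lemma, $\int d_r\,dF(r)$ is what the planner with $\phi=\ln$ gains at $b$ by waiting for $a$.

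\begin{lemma}\label{lem:log}
Assume C-(iii). Let $0<a<b<K$ and $d_r:=\ln\big(g(a)\,p_r(b,a)/g(b)\big)$. If $\int d_r\,dF(r)\ge0$, then $\Lambda(x,a)\ge\Lambda(x,b)$ for all $x\ge b$.
\end{lemma}

\begin{proof}
Let $u_r:=\ln\big(g(b)\,p_r(x,b)\big)$. Since $p_r(x,a)=p_r(x,b)\,p_r(b,a)$,
\[
\Lambda(x,b)=\int\psi(u_r)\,dF(r),\qquad \Lambda(x,a)=\int\psi(u_r+d_r)\,dF(r).
\]
Laplace transforms are non-increasing in $r$, and therefore so are $d_r$, $u_r$ and $\psi'(u_r)$. The set $\{r:d_r\ge0\}$ is thus a non-empty initial segment of $[0,\infty)$. Let $c\ge0$ be the infimum of $\psi'(u_r)$ over this set. Then $\psi'(u_r)\ge c$ where $d_r\ge0$, and $\psi'(u_r)\le c$ where $d_r<0$. By convexity, for every $r$,
\[
\psi(u_r+d_r)\ \ge\ \psi(u_r)+\psi'(u_r)\,d_r\ \ge\ \psi(u_r)+c\,d_r .
\]
The function $d_r$ is integrable, since it is bounded above and has non-negative mean. Integrating the last display proves the claim.
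\end{proof}

\subsection{Main result}

\begin{theorem}[\citealp{DYZ}]\label{thm:main}
In the setting of Section \ref{sec:model}, assume C-(i), C-(ii) and C-(iii). For $a\ge0$, the region $[0,a]$ is an equilibrium if and only if $a\ge a^*$. Moreover, $[0,a^*]$ is optimal among all Borel equilibria.
\end{theorem}

\begin{proof}
\emph{Step 1: for each $x\ge0$, the map $a\mapsto\Lambda(x,a)$ is non-increasing on $[a^*,\infty)$.}

The map is constant for $a\ge x$, so it suffices to compare $a$ and $b$ with $a^*\le a<b\le x$. If $b\ge K$, then $\Lambda(x,b)=\phi(0)\le\Lambda(x,a)$. If $b<K$, then \eqref{eq:p}, Tonelli's theorem and \eqref{eq:astar} give
\[
\int d_r\,dF(r)=\int_a^b\Big(\frac1{K-y}-M(y)\Big)\,dy\ \ge\ 0,
\]
and Lemma \ref{lem:log} applies.

\medskip
\emph{Step 2: if $R$ is an equilibrium, then $b:=\sup(R\cap[0,K])\ge a^*$.}

Suppose not. Fix $y\in(b,a^*)$, put $k:=K-b$, and let $0<t<y-b$. By \eqref{eq:p} and Lemma \ref{lem:mono}, $p_r(b+t,b)\le e^{-t\,m_r(y)}$ for $r$ in the support of $F$. (If $b=0$, use $p_r(t,0)\le p_r(t,\varepsilon)$ and let $\varepsilon\downarrow0$.) As $b+t\notin R$, the equilibrium property and Lemma \ref{lem:barrier} give $\phi(k-t)\le J(b+t,R)\le\Lambda(b+t,b)$. Hence
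\[
\int\frac{\phi(k)-\phi\big(ke^{-t\,m_r(y)}\big)}{t}\,dF(r)\ \le\ \frac{\phi(k)-\phi(k-t)}{t}.
\]
The integrand is non-negative, so Fatou's lemma as $t\downarrow0$ yields $k\,\phi'(k)M(y)\le\phi'(k)$. Thus $(K-y)M(y)\le kM(y)\le1$, contrary to \eqref{eq:astar}.

\medskip
\emph{Step 3: conclusion.}

If $a<a^*$, then $[0,a]$ is not an equilibrium, by Step 2. If $a\ge a^*$, then $a>0$ and $J(x,[0,a])=\Lambda(x,a)$. This equals $\phi(g(x))$ for $x\le a$, and for $x>a$ it is at least $\Lambda(x,x)=\phi(g(x))$ by Step 1. So $[0,a]$ is an equilibrium. Finally, for any equilibrium $R$, Lemma \ref{lem:barrier} and Steps 1 and 2 give
\[
J(x,R)\le\Lambda(x,b)\le\Lambda(x,a^*)=J(x,[0,a^*]),\qquad x\ge0.
\]
Therefore $V(x,R)\le V(x,[0,a^*])$.
\end{proof}

The same estimates show in what sense $[0,a^*]$ is the smallest equilibrium and the only optimal one.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, every equilibrium $R$ satisfies $[0,a^*]\subseteq\bar R$. If $a^*<K$ and $R$ is optimal, then $\bar R=[0,a^*]$.
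\end{corollary}

\begin{proof}
Suppose that $x\in(0,a^*)\setminus\bar R$. Then $x<b$ by Step 2, and $\tau(x,R)>0$. The bound $\E[e^{-r\tau}g(X_\tau)]\le g(x)$ in Lemma \ref{lem:barrier} is then strict for every $r>0$. Hence $J(x,R)<\phi(g(x))$, a contradiction.

Now let $k:=K-a^*>0$. By \eqref{eq:astar} and monotonicity, $M\le1/k$ on $(a^*,\infty)$. For $x>a^*$, Jensen's inequality for $\psi$ gives
\[
\Lambda(x,a^*)\ge\phi\big(ke^{-(x-a^*)/k}\big)>\phi(g(x)).
\]
By (D1), $V(x,R)=\phi(g(x))$ at every positive $x\in\bar R$. So the closure of an optimal $R$ has no point above $a^*$.
\end{proof}

Since $m_r\le\lambda_r$, we have $a^*<K$ whenever $\int\sqrt r\,dF(r)<\infty$. If $a^*=K$, then all the regions $[0,a]$ with $a\ge K$ have the same value, and all are optimal.

\section{Examples on the Scope of the Conditions}\label{sec:examples}

\noindent\textbf{Example 1} (The models of \citealp{DYZ}). With $\beta:=\mu/\sigma^2\ge0$ we have $\lambda_r=\beta+\sqrt{\beta^2+2r/\sigma^2}$. Thus C-(ii) holds as soon as $\mu/\sigma^2$ is non-increasing and $\sigma^2$ is non-decreasing. This is the case for geometric Brownian motion with non-negative drift, for Bessel processes of dimension $n>1$, and for $dX_t=\mu_0X_t\,dt+\sigma_0\sqrt{X_t}\,dW_t$ with $\mu_0\ge0$ and $\sigma_0>0$.

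The last two models are not Lipschitz, but the proof still applies. They are non-negative continuous strong Markov processes and local submartingales, and they satisfy (D1) and (D2) on $(0,\infty)$. The only other use of Lipschitz continuity was to show $m_r(0+)=\infty$ for $r>0$. This again follows by integrating \eqref{eq:riccati}, because $m_r\ge m_r(1)\ge-\ln p_r(2,1)>0$ on $(0,1]$ and $\int_0^1(\mu+1)\sigma^{-2}\,dx=\infty$.

\medskip
\noindent\textbf{Example 2} (What remains of C-(ii) cannot be dropped). Take $K=5$, $\phi(x)=x$, $\mu=0$ and $\sigma(x)=x/\sqrt{2x^4+x^2+1}$. Let $F$ put mass $11/12$ at $0$ and mass $1/12$ at $1$. All the assumptions other than C-(ii) hold. Here $\varphi_0=1$. The function $e^{-x^2}/x$ solves $\frac12\sigma^2\varphi''=\varphi$ and is bounded at infinity, so by optional stopping it serves as $\varphi_1$. For $0<a<5$ and $x\ge a$,
\[
\Lambda(x,a)=(5-a)\Big(\frac{11}{12}+\frac{\varphi_1(x)}{12\,\varphi_1(a)}\Big).
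\]
This is positive and convex in $x$. At $x=a$ it equals $g(a)$ and has slope $-(5-a)(2a+1/a)/12$. The slope is $-1$ for $a=1$ and $-9/8$ for $a=2$. Hence $[0,1]$ is an equilibrium and $[0,2]$ is not.

\medskip
\noindent\textbf{Example 3} (Some members must discount). Let $F$ be concentrated at $0$, and let $dX_t=\mu_0X_t\,dt+\sigma_0X_t\,dW_t$ with $0<\mu_0<\sigma_0^2/2$. From $x>0$, the process almost surely reaches every level in $(0,x)$ and never reaches $0$. So $[0,a]$ is an equilibrium if and only if $a>0$, and there is no lowest equilibrium barrier. The assumption on $F$ in Section \ref{sec:model} therefore cannot be omitted.

\end{document}
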